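# Short Proofs for Bayesian Exploration in Lifelong Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short, self-contained proofs for the sample-complexity analysis of Bayesian lifelong RL by Fu, Yu, Littman and Konidaris. Their posterior concentration theorem follows, with the same constants, from Hölder's inequality and two uses of Markov's inequality. Their exploration bound does not need that theorem at all. It follows from the symmetry between the true model and the posterior samples, together with a direct count of mistakes. The exploration bound is false as literally printed, and we show by examples that three corrections are necessary. We prove the corrected statement under weaker assumptions than the original argument uses, and improve it by a factor $A/\delta$.

## 1 Introduction

A lifelong reinforcement-learning (RL) agent meets a sequence of related tasks and should learn the later ones faster. Fu et al. [1] use the posterior learned on past tasks as the prior for the next task, and then explore with the BOSS algorithm [2]. Their analysis has two main statements. Proposition 4.2 of [1] bounds the posterior mass far from the truth in terms of a *prior-mass radius* $d_\pi$. Proposition 4.4 of [1] bounds the number of steps on which the agent is not near-optimal.

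The existing proof passes through several papers. It writes the posterior as the solution of a variational problem, applies Zhang's risk bounds [3] to a reweighted prior, and solves for a sample size. It then invokes the analysis of BOSS, which rests on a simulation lemma and a general PAC-MDP theorem [4].

We replace this chain by two independent arguments. **1)** We bound one exponential moment of the posterior by Hölder's inequality, which gives the concentration theorem in full. **2)** We prove the exploration bound directly from exchangeability and the Bellman equation. Both proofs appear in the main text and use only textbook inequalities. Our Propositions 4.2 and 4.4 carry the same numbers as their counterparts in [1].

## 2 Background

**Tasks.** A task is an MDP with $S$ states, $A$ actions, rewards in $[0,1]$ and discount $\gamma$. Put $H=1/(1-\gamma)$. A *model* assigns to each pair $z=(s,a)$ a distribution of the outcome $(s',r)$. The true model $m^*$ has distributions $q_z$ and optimal value $V^*$. For an outcome distribution $p$ and $W\in\mathbb R^S$, write
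$$p[W]=\mathbb E_{(s',r)\sim p}\,[\,r+\gamma W(s')\,].$$
If $W\in[0,H]^S$, the integrand lies in $[0,H]$. We call the $2^S$ points of $\{0,H\}^S$ *corners*. We may suppose that each pair has an i.i.d. sequence of outcomes, drawn in advance given $m^*$ and revealed one per play.

**The algorithm.** Within a task, Algorithm 3 of [1] is BOSS started from the prior $\pi$ supplied by earlier tasks. It has integer parameters $K$ and $B$. A pair is *known* once it has been played $B$ times. A sampling *round* occurs at the start and whenever a pair becomes known, so there are at most $SA+1\le 2SA$ rounds. In a round, the agent draws $K$ independent models $m_j=(p^j_z)_z$ from the posterior and solves
$$U(s)=\max_{a,j}\;p^j_{s,a}[U]. \tag{1}$$
It plays maximizing actions until the next round. The function $U\in[0,H]^S$ is the optimal value of an MDP offering the actions of all $K$ models. Hence $U\ge V^*_{m_j}$ for every $j$.

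Let $\mathcal F_t$ be generated by $m^*$ and the history, including sampled models, up to the choice of $a_t$. The agent's value is $V^t=\mathbb E[\sum_{u\ge t}\gamma^{u-t}r_u\mid\mathcal F_t]$.

**Posteriors.** For a single pair, or on any sample space, let $\pi$ be a prior on a family $\Gamma$ of densities. Let $X_1,X_2,\dots$ be i.i.d. with density $q$, which need not belong to $\Gamma$. Put
$$L_n(p)=\prod_{i\le n}\frac{p(X_i)}{q(X_i)},\qquad Z_n(C)=\int_C L_n\,d\pi,\qquad \pi_n(C)=\frac{Z_n(C)}{Z_n(\Gamma)}.$$
Thus $\pi_n$ is the posterior. The **prior-mass radius** [1] and the **critical upper-bracketing radius** [3] are
$$d_\pi=\inf\big\{d:\ d\ge-\ln\pi\{p:D_{KL}(q\|p)\le d\}\big\},$$
$$\varepsilon_{upper,n}(\alpha)=\frac1n\inf_{\{\Gamma_j\}}\ln\sum_j\pi(\Gamma_j)^\alpha\Big(\int\sup_{p\in\Gamma_j}p\Big)^n .$$
The last infimum is over countable covers of $\Gamma$. As in [3], all sets and functions involved are assumed measurable.

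## 3 Related work

One line of work studies posterior concentration. Upper brackets and lower bounds on the marginal likelihood are classical tools [5, 6], and our Lemma 4.1 is standard. The closest result is Corollary 5.2 of Zhang [3], from which Proposition 4.2 of [1] is adapted. Kruijer and van der Vaart [7] also work with the information inequality, and Jiang [8] obtains explicit rates through tests. Our Hölder step can be seen as the dual form of the splitting of the risk in Zhang's Theorem 3.1. One of its factors is the quantity used to analyze fractional posteriors [3, 9]. Keeping the exponential moment lets us omit both the variational problem and the reweighted prior.

A second line studies exploration by sampling. Asmuth et al. [2] obtain optimism by treating the true model as a posterior draw, but use Zhang's theorem for accuracy. The idea of transferring a confidence set from the true model to a posterior sample is taken from Osband, Russo and Van Roy [10], who bound episodic regret. Goo and Hong [11] recently used it to obtain minimax regret for arbitrary priors. We apply it to BOSS.

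A third line counts mistakes by charging them to visits of unknown pairs [12, 4]. We use a discounted form of this argument, followed by the usual iteration of Markov's inequality at stopping times. Appendix A also uses Walker's square-root supermartingale [13] and Lindley's queueing recursion [14], from which we extract a moment in the manner of Kingman [15].

## 4 Sample Complexity Analysis

Two observations drive the proofs. First, the likelihood ratio can be interpolated between its square root, which measures distance from the truth, and a higher power, which brackets control. Second, a posterior sample fits the observed data exactly as often as a true model drawn from the prior does.

### 4.1 Posterior Concentration

**Lemma 4.1.** *(i) Any two densities satisfy $\int\sqrt{pq}\le\exp(-\|p-q\|_1^2/8)$.*

*(ii) Let $d_\pi<\infty$ and $G=\{p:D_{KL}(q\|p)\le d_\pi\}$. Then $\pi(G)\ge e^{-d_\pi}$, and there is a $q$-integrable function $\ell$ with $\mathbb E_q\ell\le d_\pi$ and $\mathbb E_qe^{-\ell}\le1$ such that, for all $n$,*
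$$Z_n(G)\ge\exp\Big(-d_\pi-\sum_{i\le n}\ell(X_i)\Big).$$

*Proof.* (i) Cauchy–Schwarz applied to $|\sqrt p-\sqrt q|\,(\sqrt p+\sqrt q)$ gives $\|p-q\|_1^2\le4-4(\int\sqrt{pq})^2$. Now use $1-x\le e^{-x}$.

(ii) The bound on $\pi(G)$ follows by letting $d\downarrow d_\pi$. Let $\ell(x)$ be the mean of $\ln(q(x)/p(x))$ over $p\sim\pi(\cdot\mid G)$. The negative part of the integrand is at most $p/q$, so Fubini's theorem applies and gives $\mathbb E_q\ell\le d_\pi$. The other two claims follow from Jensen's inequality for $\pi(\cdot\mid G)$. ∎

**Proposition 4.2.** *Let $\eta\ge1$, $\delta\in(0,1)$, $\alpha=(\eta-1)/(\eta-\frac12)$ and*
$$\varepsilon_n=\big(1+\tfrac1n\big)\eta\, d_\pi+\big(\eta-\tfrac12\big)\varepsilon_{upper,n}(\alpha).$$
*With probability at least $1-\delta$, simultaneously for all $h\ge0$ with $\varepsilon_n+h>0$,*
$$\pi_n\Big\{p:\ \tfrac12\|p-q\|_1^2\ge\frac{2\varepsilon_n+(4\eta-2)h}{\delta/4}\Big\}\le\frac1{1+e^{nh}}. \tag{2}$$

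The case $\varepsilon_n=h=0$ has to be excluded, since the set in (2) is then all of $\Gamma$.

*Proof.* We may assume $\varepsilon_n<\infty$. Put $D(p)=\frac n8\|p-q\|_1^2$ and
$$J=\int\sqrt{L_n}\,e^{D}\,d\pi,\qquad \Lambda=\|L_n\|_{L^{1/\alpha}(\pi)},$$
where $1/0=\infty$. Lemma 4.1(i) gives $\mathbb EJ\le1$. For any cover, the triangle inequality gives $\Lambda\le\sum_j\pi(\Gamma_j)^\alpha\sup_{\Gamma_j}L_n$. Since $\mathbb E\sup_{\Gamma_j}L_n\le(\int\sup_{\Gamma_j}p)^n$, we get $\ln\mathbb E\Lambda\le n\,\varepsilon_{upper,n}(\alpha)$.

Hölder's inequality with exponents $\eta$ and $\eta/(\eta-1)$ gives
$$\int L_ne^{D/\eta}\,d\pi=\int\big(\sqrt{L_n}\,e^D\big)^{1/\eta}L_n^{1-1/(2\eta)}\,d\pi\le J^{1/\eta}\Lambda^{1-1/(2\eta)}.$$
Divide by $Z_n(\Gamma)\ge Z_n(G)$ and take logarithms. By Jensen's inequality and Lemma 4.1(ii), the nonnegative variable $Y=\ln\int e^{D/\eta}d\pi_n$ satisfies
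$$\mathbb EY\le\big(1-\tfrac1{2\eta}\big)n\,\varepsilon_{upper,n}(\alpha)+(n+1)d_\pi=n\varepsilon_n/\eta .$$
So $Y\le y:=n\varepsilon_n/(\eta\delta)$ with probability at least $1-\delta$.

Put $x=y+nh>0$. On the set in (2) we have $D/\eta\ge2y+(4-2/\eta)nh/\delta\ge2x$. Markov's inequality for $e^{D/\eta}-1$ under $\pi_n$ bounds the posterior mass of that set by
$$\frac{e^Y-1}{e^{2x}-1}\le\frac{e^x-1}{e^{2x}-1}=\frac1{1+e^x}\le\frac1{1+e^{nh}}.\qquad∎$$

### 4.2 Sample Complexity of Exploration

Let $0<\epsilon<H$ and $0<\delta<\frac14$, since larger values make the guarantee trivial. As in [1], put
$$\epsilon_0=\epsilon(1-\gamma)^2,\qquad\delta_0=\frac{\delta}{SA},\qquad\rho_0=\frac{\delta}{S^2A^2K}.$$
Fix a large absolute constant $c$ ($c=1000$ suffices) and take
$$K\ge c\,\frac{S^2A}{\delta}\ln\frac{SA}{\delta},\qquad B\ge c\,\frac{S+\ln K}{\epsilon_0^2}. \tag{3}$$

The argument of [1] uses both of the following assumptions.

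- **(a) Matched prior.** The true model is drawn from $\pi$.
- **(b) Close prior.** The prior is independent across pairs, and $d_\pi\le\epsilon_0^2\delta_0$ at every pair.

Assumption (a) and the independence are inherited from [2, §3.1]. The bound on $d_\pi$ is needed because Lemma 4.3 of [1] divides by $\epsilon_0^2\delta_0-d_\pi$. We use only (a) in the main text. Appendix A shows, in addition, that (b) alone suffices for a fixed true model.

Put $\tau=\frac32\epsilon_0$, so that $\tau H^2=\frac32\epsilon$. Call a round *good* if it is

- *optimistic:* $U\ge V^*-\tau H^2$ at every state, and
- *accurate:* $p_z^j[W]\le q_z[W]+\tau H$ for every known $z$, every $j$ and every corner $W$.

The accuracy inequality is affine in $W$, so it then holds for $W=U$ as well.

**Lemma 4.3.** *Under (3) and either (a) or (b), all rounds are good with probability at least $1-3\delta$.*

*Proof under (a).* Fix $i$. All events below are intersected with the event that round $i$ occurs. Given the agent's history at that round, the models $m^*,m_1,\dots,m_K$ are i.i.d. draws from the posterior.

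By symmetry, $m^*$ has strictly the largest optimal value at a given state with probability at most $1/(K+1)$. Since $U\ge\max_jV^*_{m_j}$, optimism fails with probability at most $S/(K+1)$.

Let $\hat q_z$ be the empirical distribution of the first $B$ outcomes of $z$. Say that a model $(p_z)_z$ *fits* if $|p_z[W]-\hat q_z[W]|\le\tau H/2$ for all known $z$ and all corners $W$. By Hoeffding's inequality, $m^*$ fails to fit with probability at most $SA\,2^{S+1}e^{-B\tau^2/2}$. The set of fitting models is determined by the history, so the same bound holds for each $m_j$. If all $K+1$ models fit, the round is accurate.

Summing over rounds and using (3), the failure probability is at most
$$\frac{2S^2A}{K+1}+2S^2A^2(K+1)\,2^{S+1}e^{-B\epsilon_0^2}\le2\delta.\qquad∎$$

**Proposition 4.4.** *Under (3) and either (a) or (b), with probability at least $1-4\delta$, we have $V^t\ge V^*(s_t)-4\epsilon$ in all but*
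$$\frac{2SAB}{\epsilon(1-\gamma)^2}\Big\lceil\log_2\frac1\delta\Big\rceil \tag{4}$$
*steps. For the smallest $K$ and $B$ allowed by (3), this is $\tilde O\big(S^2A/(\epsilon^3(1-\gamma)^6)\big)$.*

*Proof.* Let $\sigma_t\in[t,\infty]$ be the first time from $t$ onward at which an unknown pair is played. Put $g_t=\mathbb E[\gamma^{\sigma_t-t}\mid\mathcal F_t]$.

Suppose that the round in force at time $t$ is good, which is an $\mathcal F_t$-measurable event. No new round occurs before the play at time $\sigma_t$. For $t\le u<\sigma_t$, equation (1) and accuracy give
$$U(s_u)\le\mathbb E[r_u+\gamma U(s_{u+1})\mid\mathcal F_u]+\tau H.$$
Multiply by $\gamma^{u-t}\mathbf 1\{u<\sigma_t\}$, which is $\mathcal F_u$-measurable, then sum over $u\ge t$ and condition on $\mathcal F_t$. The sum telescopes. Since rewards are nonnegative and $U\le H$, we get $U(s_t)\le V^t+Hg_t+\tau H^2$. By optimism,
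$$V^*(s_t)-V^t\le3\epsilon+Hg_t .$$
So if all rounds are good, at most $(H/\epsilon)\sum_tg_t$ steps have $V^t<V^*(s_t)-4\epsilon$.

Unknown pairs are played at most $SAB$ times, and each such play contributes at most $H$ to $\sum_t\gamma^{\sigma_t-t}$. Hence, for every $k$,
$$\mathbb E\Big[\sum_{t\ge k}g_t\,\Big|\,\mathcal F_k\Big]\le N:=SABH.$$
For an integer $i\ge0$, let $\kappa$ be the first time at which the partial sum of the $g_t$ exceeds $2iN$. The total can exceed $2(i+1)N$ only if $\kappa<\infty$ and $\sum_{t\ge\kappa}g_t>2N$. Given $\kappa<\infty$, this has probability at most $\frac12$ by Markov's inequality. By induction, $\Pr(\sum_tg_t>2iN)\le2^{-i}$. Take $i=\lceil\log_2(1/\delta)\rceil$ and apply Lemma 4.3. ∎

**Comparison with the printed statement.** The threshold $B=\lceil c\ln(1/\rho_0)/(\epsilon_0^2\delta_0)\rceil$ satisfies (3), because it is at least $4cS\ln K/\epsilon_0^2$. So does every larger threshold, including the one supplied by Lemma 4.3 of [1] with constant $c$. For the displayed $B$, the count (4) is
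$$O\left(\frac{S^2A^2\,\big(d_\pi+\ln\frac1{\rho_0}\big)}{\delta\,\epsilon^3(1-\gamma)^6}\,\ln\frac1\delta\right), \tag{5}$$
even without the term $d_\pi$. This is the bound that [1] abbreviates as $\tilde O\big(S^2A^2d_\pi/(\delta\epsilon^3(1-\gamma)^6)\big)$. The smallest admissible $B$ improves (5) by a factor $A/\delta$, up to logarithms.

Our statement departs from the printed one in three ways. Appendix B shows that each is forced.

1. We state an assumption linking the prior to the task, which [1] leaves implicit.
2. The additive term $\ln(1/\rho_0)$, present in Lemma 4.3 of [1], cannot be absorbed into $d_\pi$ when $d_\pi$ is very small. Our bound gives the abbreviated form literally whenever $d_\pi\ge\delta/A$.
3. The accuracy is $4\epsilon$, as in Theorem 3.1 of [2], which [1] invokes. The printed $4\epsilon_0$ is false.

## 5 Conclusion and Discussion

We proved the concentration theorem of [1] from one interpolation inequality, and the corrected exploration bound from symmetry and a telescoping sum. Neither proof uses the other. The exploration bound needs no bracketing condition, allows unknown random rewards, and under (a) allows any dependence between pairs.

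The analysis also clarifies the role of the prior-mass radius. For a matched prior it does not enter the bound. For a mismatched prior, a small radius ensures that exploration succeeds. We do not claim that the rate in Proposition 4.4 is optimal. Like the analysis in [1], it covers finite MDPs with exact posteriors and not the variational algorithm.

## A Proof for Lemma 4.3 under a Close Prior

This appendix removes the assumption that the task is drawn from the prior. It is not needed in the setting used by the proof in [1].

Assume (b), fix $m^*$ and a pair $z$, and write $q=q_z$, $d=d_\pi$ and $\lambda=\epsilon_0^2<1$. By independence across pairs, the posterior at $z$ after $n$ plays is $\pi_n$. Rounds occur at random times, so we need bounds that hold for all $n$ at once.

**Mass near the truth.** With $\ell$ from Lemma 4.1, let $M_k=\max_{0\le n\le k}\sum_{i\le n}(\ell(X_i)-\lambda)$ and $M=\lim_kM_k$. Then $M_{k+1}=\xi^+$, where $\xi=\ell(X_1)-\lambda+M_k'$ and $M_k'$ is a copy of $M_k$ independent of $X_1$. Since $\mathbb EM_{k+1}\ge\mathbb EM_k$, we have $\mathbb E\xi^-=\mathbb E\xi^+-\mathbb E\xi\ge\lambda-d$. The identity $e^{-\xi}=e^{-\xi^+}+e^{\xi^-}-1$ and Jensen's inequality give
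$$e^\lambda\,\mathbb Ee^{-M_k}\ge\mathbb Ee^{-\xi}\ge\mathbb Ee^{-M_{k+1}}+e^{\lambda-d}-1.$$
Letting $k\to\infty$ yields $\mathbb E(1-e^{-M})\le(1-e^{-d})/(1-e^{-\lambda})$. Therefore
$$\Pr(M>2)\le\frac{d}{(1-e^{-2})(1-e^{-1})\lambda}\le2\delta_0.$$
Outside this event, $Z_n(G)\ge e^{-3-n\lambda}$ for all $n$.

**Mass of a half-space.** Let $f$ take values in $[0,1]$ and let $C=\{p:\mathbb E_pf\ge\mathbb E_qf+\tau\}$. Every mixture $\bar p$ of members of $C$ has $\|\bar p-q\|_1\ge2\tau$. In particular $C$ misses $G$ by Pinsker's inequality, so $\pi(C)\le1-e^{-d}\le\delta_0$.

We have $Z_{n+1}(C)=Z_n(C)\,\bar p(X_{n+1})/q(X_{n+1})$ for such a mixture $\bar p$, determined by $X_1,\dots,X_n$. By Lemma 4.1(i), $\sqrt{Z_n(C)}\,e^{n\tau^2/2}$ is a nonnegative supermartingale. Ville's maximal inequality shows that, except with probability $\beta$, we have $Z_n(C)\le\delta_0\beta^{-2}e^{-n\tau^2}$ for all $n$. Since $\tau^2\ge2\lambda$, the two bounds together give
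$$\frac{\pi_n(C)}{\pi_n(G)}\le e^3\delta_0\beta^{-2}e^{-n\lambda}\quad\text{for all }n. \tag{6}$$

**The samples.** Apply (6) to $C_*=\{p:p[V^*]\le q[V^*]-\tau H\}$ with $\beta=\delta_0/4$. For each corner $W$, apply it to $C_W=\{p:p[W]\ge q[W]+\tau H\}$ with $\beta=2^{-S}\delta_0/4$. Note that $16e^3<322$ and $G\subseteq\Gamma\setminus C_*$. Except with probability $\frac52\delta$, every pair therefore satisfies
$$\pi_n(\Gamma\setminus C_*)\ge\frac{\delta_0}{323}\quad(n\ge0),\qquad \pi_n\Big(\bigcup_WC_W\Big)\le\frac{322\cdot8^S}{\delta_0}e^{-B\lambda}\quad(n\ge B).$$

Say that a round *fails* if some pair has all $K$ samples in its $C_*$, or some known pair has a sample in one of its $C_W$. By (3), the probability that some round fails while its posterior obeys the bounds above is at most
$$2S^2A^2\Big(e^{-K\delta_0/323}+\frac{322\cdot8^SK}{\delta_0}e^{-B\lambda}\Big)\le\frac\delta2.$$

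A round that does not fail is accurate. To see that it is optimistic, let $\Delta=\max_s(V^*(s)-U(s))$ be attained at $s$, and let $a$ be an optimal action there. Choose $j$ with $p^j_{s,a}\notin C_*$. Then
$$U(s)\ge p^j_{s,a}[U]\ge p^j_{s,a}[V^*]-\gamma\Delta\ge V^*(s)-\tau H-\gamma\Delta,$$
so $\Delta\le\tau H^2$. The total failure probability is at most $3\delta$. ∎

## B Coin Examples

Take one state and two actions. Action $a$ pays a fair coin toss in every model. Action $b$ pays a coin toss with mean $\frac12+x$ in model $+$ and mean $\frac12-x$ in model $-$, where $0<x\le\frac14$. The prior gives weight $\theta$ to $+$.

The two coins are at KL divergence at most $16x^2$. The family is finite, so the consistency condition $\varepsilon_{upper,n}=o(1)$ of [1] holds. BOSS plays $b$ exactly when one of its current samples is $+$.

**1. Some assumption on the prior is necessary.** Let $\theta=0$ and $x=\frac14$, and let the truth be $+$. Then $d_\pi\le1$, but the agent plays $a$ forever. Thus $V^*-V^t=H/4$ at every step.

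**2. The bound cannot be proportional to $d_\pi$.** Let $x=\frac14$, $\gamma=\frac12$, $\epsilon=\frac1{20}$ and $\theta=\delta^{3/2}$, with $\delta\to0$. Under (a), the truth is $-$ with probability $1-\theta$. In that case $d_\pi\le-\ln(1-\theta)\le2\delta^{3/2}$, so (b) also holds, and the printed bound is $\tilde O(\sqrt\delta)<1$.

Since $K\ge1/\delta$, the first round contains $+$ with probability at least $1-e^{-\sqrt\delta}$. The agent then starts with $b$, and $V^*-V^1\ge\frac14>4\epsilon$. So a mistake occurs with probability at least $(1-\theta)(1-e^{-\sqrt\delta})$, which exceeds $4\delta$ for small $\delta$.

**3. The accuracy cannot be $4\epsilon_0$.** Fix $\epsilon$, $\delta\le\frac1{16}$ and $K\ge2$. Let $\theta=\frac12$ and $x=5\epsilon_0/H$, draw the truth from the prior, and let $\gamma\to1$. Then (a) holds, and eventually so does (b), because $d_\pi\le16x^2$.

The threshold of [1] is $B=O(\epsilon_0^{-2})$, so $Bx^2\to0$. By Pinsker's inequality, the total variation distance between the two laws of $B$ tosses tends to zero. The posterior weight of $+$ after $B$ tosses therefore tends to $\frac12$ in probability.

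With probability tending to $\frac12(1-2^{-K})^2>4\delta$, the truth is $-$ and each of the first two rounds contains $+$. No further round occurs, and the agent plays $b$ forever. Thus $V^*-V^t=Hx=5\epsilon_0$ on infinitely many steps.
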